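# SPECS+: Exact Test-Time Scaling at Finite Beam Width through Minimax Draft Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-guided beam search uses parallel compute to steer a language model toward the optimal KL-regularized policy. Cemri et al. (2025) proved that their method SPECS, given an idealized process reward model, has KL error $\widetilde O(H\kappa^2/n^{3/2})$. Here $n$ is the beam width, $H$ is the number of blocks, and $\kappa=C_{\rm block}e^{\beta R}$ combines draft coverage with the reward range. Later selection rules make the error exponentially small in $n$, but do not remove it. We change only the probabilities with which SPECS chooses among its candidates. Under the same hypotheses, the error becomes at most $H\log^+(\kappa/n)$. The output is therefore *exactly* optimal once $n\ge\kappa$, at every horizon, and no smaller width suffices. The new rule takes no parameters. It attains the exact minimax error simultaneously for every width, every horizon, every range of importance weights and every $f$-divergence.

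## 1 Introduction

Language models reason better when they generate several candidates for each step and continue from a promising one. The candidates are produced in parallel, so their number $n$ is a budget fixed in advance. SPECS (Cemri et al., 2025) draws them from a large target model or a faster draft model, and selects one by a softmax of scores. The main theorem of that work compares its output with the optimal KL-regularized policy $\pi^\star_\beta$:

$$D_{\rm KL}(\pi_{\rm SPECS}\,\|\,\pi^\star_\beta)\le \widetilde O\big(H\kappa^2/n^{3/2}\big),\qquad \kappa=C_{\rm block}\,e^{\beta R}.$$

The softmax has since been surpassed. Uniform race (Shin et al., 2026) and Metropolis–Hastings selection (Kurennoy et al., 2026) dominate it in every $f$-divergence. If the importance weights are at most $b$, their total variation error per block is at most $(1-1/b)^n$. This error is still positive, and it accumulates over the blocks. We therefore ask:

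> *How wide must the beam be for the error to vanish, and what is the least possible error below that width?*

We answer both questions with SPECS+, which makes the same model calls as SPECS and differs only in the selection step. Our contributions are the following.

1. **Exactness at finite width (Theorem 1).** SPECS+ has KL error at most $H\log^+(\kappa/n)$, where $\log^+x=\max\{\log x,0\}$. The threshold $n=\kappa$ is optimal. We also show that one of the two factors of $C_{\rm block}$ affects the required width only logarithmically.
2. **The exact minimax error (Theorem 2).** We determine the minimax $f$-divergence when the weights lie in an interval $[a,b]$. SPECS+ attains it without knowing $a$, $b$ or $f$. For one block in total variation it equals $(\theta^n-a\theta)_+$, where $\theta=(b-1)/(b-a)$. The value $(1-1/b)^n$ is the limit as $a\to0$.
3. **Robustness (Theorem 4).** If the reward model has error $\varepsilon$, a simpler companion rule has KL error at most $3H\beta^2\varepsilon^2$ once $n\ge\kappa e^{2\beta\varepsilon}$.

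The change of selection rule is necessary: the original softmax cannot meet these bounds (Observation 2). Appendix A discusses earlier work and the ideas taken from it.

## 2 Speculative drafting with range-adaptive verification

Given the current trace, SPECS draws $n$ independent blocks from $Q=\pi_{\rm gen}(\cdot\mid{\sf tr})$, where $\pi_{\rm gen}$ is $\pi_{\rm draft}$ or $\pi_{\rm target}$. It scores them with a process reward model (PRM). We call the exponentiated score the *weight*:

$$w(y)=\frac{\pi_{\rm target}(y\mid{\sf tr})}{\pi_{\rm gen}(y\mid{\sf tr})}\,e^{\beta r_{\rm PRM}(y\mid{\sf tr})}.\tag{1}$$

Two observations lead to our rule.

**Observation 1 (The weights are normalized).** With the idealized PRM of Cemri et al., $\mathbb E_Qw=1$, and $P=wQ$ is the next-block law of $\pi^\star_\beta$. This is verified in Section 3.2.

**Observation 2 (Ratios of weights are not enough).** Suppose there are two blocks with weight ratio $\kappa>1$, and the heavier one has $Q$-probability $x$. A rule that sees only ratios of weights returns that block with a probability that is a polynomial in $x$ of degree at most $n$. The correct probability is $\kappa x/(1+(\kappa-1)x)$. The two agree for at most $n+1$ values of $x$.

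The softmax, uniform race and Metropolis–Hastings all see only ratios. Our rule also uses the position of the weights relative to their known mean.

### 2.1 The SPECS+ algorithm

Fix $n\ge2$. For each of the $H$ blocks, SPECS+ does the following.

1. Choose $\pi_{\rm gen}$ using anything observed so far, including discarded candidates. The dynamic switching of SPECS is one allowed choice.
2. Draw $Y_1,\dots,Y_n$ independently from $\pi_{\rm gen}(\cdot\mid{\sf tr})$ and compute $w_i=w(Y_i)$.
3. Append the candidate selected by RangeSample.

### 2.2 Candidate selection: RangeSample

Throughout, $d=n-1$. For $0<a\le1<b$ define

$$B(a)=\sum_{k=0}^{d}a^{k/d},\qquad \theta=\frac{b-1}{b-a},\qquad c=1-\frac a{b-a}\sum_{k=1}^d\theta^{-k}.\tag{2}$$

The function $B$ is increasing, $B(a)>1$, and $na\le B(a)\le n$. Call $(a,b)$ *admissible* if $b\ge B(a)$. By Lemma 4 this is equivalent to $c\ge0$. For an admissible pair, let $K\in\{1,\dots,d\}$ have the law

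$$\Pr(K=k)=\frac a{b-a}\,\theta^{-k}+c\,\mathbb 1\{k=d\}.\tag{3}$$

Given a list of weights in $[a,b]$, *mark* each index $i$ independently with probability $(w_i-a)/(b-a)$. The following two procedures are identified with their vectors of selection probabilities.

- The **full scan** $q^{a,b}$ returns a uniformly random marked index. If none is marked, it returns a uniformly random index.
- The **partial scan** $h^{a,b}$ applies to lists of length $d$. It independently draws $K$ and a uniformly random ordering. It returns the first marked index among the first $K$ positions. If there is none, it returns the index in the first position.

The *fitted range* of a list $x$ is the admissible pair

$$a(x)=\min\{1,\min_i x_i\},\qquad b(x)=\max\{B(a(x)),\max_i x_i\}.$$

Write $h(x)=h^{a(x),b(x)}(x)$. The list $w_{-j}$ omits index $j$, and a vector computed from it is given a zero in coordinate $j$.

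> **RangeSample.** Let $(\hat a,\hat b)$ be the fitted range of $w=(w_1,\dots,w_n)$, and let $m$ be an index of minimum weight. Select index $i$ with probability $p_i$, where
> $$p=q^{\hat a,\hat b}(w)+\frac{1-\hat a}{n}\Big[h(w_{-m})-h^{\hat a,\hat b}(w_{-m})\Big].\tag{4}$$

If the minimum is tied, the bracket vanishes, so the rule is symmetric in the candidates. Lemma 6 shows that $p$ is always a probability vector. It takes $O(n^3)$ scalar operations to compute and needs no further model calls.

## 3 A Theoretical Perspective on SPECS+

### 3.1 Motivation behind the correction in RangeSample

Suppose the weights are known to lie in $[a,B(a)]$. The full scan with that range then returns an exact sample from $P$, because its fallback supplies precisely the mass $aQ$ that marking omits.

However, the range is unknown and changes with the trace, even when $\kappa$ is known. Fitting it to the candidates introduces a bias. The bracket in (4) cancels this bias whenever exact sampling is possible over the true range. In all other cases, the remaining error is no larger than the minimax error.

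### 3.2 Theoretical guarantees for SPECS+

**Notation.** We fix a prompt and omit it. All upper bounds hold for each prompt, and hence on average. A response consists of $H$ blocks from a countable set, with deterministic padding if it ends early. The two models have the same support. For an outcome reward $r$ and $\beta>0$, the optimal policy is $\pi^\star_\beta(y)\propto\pi_{\rm target}(y)e^{\beta r(y)}$.

**Definition 1 (Idealized PRM; Cemri et al., Definitions 1 and 2).** Let $V(y_{\le t})=\beta^{-1}\log\mathbb E_{\pi_{\rm target}}[e^{\beta r(Y)}\mid y_{\le t}]$, assumed finite. The idealized PRM is $r_{\rm PRM}(y_t\mid y_{<t})=V(y_{\le t})-V(y_{<t})$.

By the tower property, $\pi_{\rm target}(y_t\mid y_{<t})e^{\beta r_{\rm PRM}(y_t\mid y_{<t})}$ sums to one over $y_t$. The product of these factors telescopes to $\pi_\beta^\star(y)$. This proves Observation 1.

At each prefix, put $C_+=\|\pi_{\rm target}/\pi_{\rm draft}\|_\infty$ and $C_-=\|\pi_{\rm draft}/\pi_{\rm target}\|_\infty$ for the next-block laws. Then $C_{\rm block}$ is the supremum of $C_+C_-$ over prefixes.

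**Definition 2 (Width-$n$ method).** At each step, such a method chooses one of the two generators, draws $n$ independent blocks from it, and appends one of them. It may know the entire instance.

**Theorem 1.** *Let $n\ge2$ and use the idealized PRM. Suppose that at each prefix its values lie in an interval of length $R$, and let $\kappa=C_{\rm block}e^{\beta R}<\infty$. Let $\pi_+$ be the output law of SPECS+, under any switching rule.*

*(a) Pointwise, $\pi_+\le\max\{1,\kappa/n\}^H\,\pi^\star_\beta$. In particular,*

$$D_{\rm KL}(\pi_+\,\|\,\pi^\star_\beta)\le H\log^+\!\Big(\frac{C_{\rm block}\,e^{\beta R}}{n}\Big),$$

*and $\pi_+=\pi^\star_\beta$ whenever $n\ge\kappa$.*

*(b) The equality $\pi_+=\pi^\star_\beta$ already holds if $n\ge e^{\beta R}C_+(1+\log C_-)$ at every prefix.*

*(c) For every $\kappa>n$, there is an instance with this value of $\kappa$ on which no width-$n$ method is exact. If $\ell=\log(\kappa/n)\ge1$, there is one on which every width-$n$ method has KL error at least $H(\ell-\log\ell-2)$.*

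The range hypothesis follows from the assumption $r_{\rm PRM}\in[0,R]$ of Cemri et al. It also holds whenever the outcome reward lies in $[0,R]$.

Our second theorem gives the optimal error exactly. Let $\mathcal I_H(a,b)$ be the class of instances with horizon $H$ and idealized PRM in which all weights (1) lie in $[a,b]$. Write $D_f(\pi\|\pi')=\mathbb E_{\pi'}f(\pi/\pi')$. Here $f$ is convex on $[0,\infty)$, finite on $(0,\infty)$, and satisfies $f(1)=0$.

**Theorem 2.** *Let $n\ge2$, $H\ge1$ and $0<a<1<b$. Put $\theta=(b-1)/(b-a)$ and $\omega=\max\{\theta^n,a\theta\}$. For every $f$,*

$$\sup_{\mathcal I_H(a,b)}D_f(\pi_+\|\pi_\beta^\star)=\inf_{A}\sup_{\mathcal I_H(a,b)}D_f(\pi_A\|\pi_\beta^\star)=D_f\big({\rm Ber}(\omega)^{\otimes H}\,\big\|\,{\rm Ber}(a\theta)^{\otimes H}\big),$$

*where $A$ ranges over width-$n$ methods. In particular, the minimax KL error is $H\,D_{\rm KL}({\rm Ber}(\omega)\|{\rm Ber}(a\theta))$. It vanishes if and only if*

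$$b\le 1+a^{1/(n-1)}+a^{2/(n-1)}+\dots+a.$$

For example, take $Q=(\frac12,\frac12)$ and $P=(\frac14,\frac34)$. Uniform race has total variation error $\frac34\,3^{-n}$ on this pair (Shin et al., 2026). RangeSample has error zero for every $n\ge2$.

Both theorems are proved in Appendix B from a one-block theorem, whose proof occupies Appendix D.

**Additional results.** Theorem 3(c) bounds the one-block error without any bound on the weights. Appendix C treats an inaccurate PRM.

## 4 Conclusion

With an idealized PRM, blockwise selection can sample the optimal policy exactly, at a width that does not depend on the horizon. One parameter-free rule achieves this on the largest possible weight ranges and is minimax on all others. The results are theoretical: for large $\beta R$, the threshold far exceeds practical widths. The lower bounds concern methods that commit to one block per step, and do not cover backtracking or keeping several traces.

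## Appendix A. Related work

**Soft best-of-$n$ and speculative variants.** Softmax selection is sampling importance resampling. Verdun et al. (2025) analyze it for alignment. Geuter et al. (2025), Cemri et al. (2025) and Rowan and Khisti (2026) combine it with draft models. Cemri et al. also prove an $\Omega(n^{-2})$ lower bound for it when the width is Poisson. Our setting, scores and block-by-block reduction come from their paper.

**Selection with a fixed budget.** Block and Polyanskiy (2023) study truncated rejection sampling. The closest work to ours is that of Shin et al. (2026). Their parameter-free rule is minimax in total variation over the class $w\le b$. It has the same output law as the Metropolis–Hastings rule studied by Kurennoy et al. (2026). When $b$ is the largest observed weight, our full scan is uniform race applied to the shifted weights $w_i-a$. Their rules have the advantage of accepting unnormalized weights. Ours uses the normalization supplied by Definition 1.

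**Leave-one-out corrections.** The unbiasedness device in Lemma 1 is due to Mickey (1959), and the coefficients in Lemma 2 are those of his ratio estimator. Skare et al. (2003) use different leave-one-out weights to reduce resampling bias. An estimator may have negative coefficients, but a sampler may not. What we add is nonnegativity on the optimal region and the sharp error outside it.

**Feasibility of exact selection.** Any selection from $n$ draws lands in a set $E$ with probability at least $Q(E)^n$. This constraint appears in auction theory (Border, 1991), in multi-draft speculative sampling (Khisti et al., 2024), and in the lower bound of Shin et al. Our lower bound also rests on it. The feasibility results in the first two works allow the rule to depend on the whole distributions. RangeSample sees only the $n$ sampled weights.

**Particle methods.** Golowich et al. (2026) and Zhu and Lu (2026) analyze methods that keep several traces under an imperfect PRM. These fall outside Definition 2.

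## Appendix B. Theoretical guarantees for SPECS+

A *rule* maps a list of positive weights to a probability vector and commutes with permutations of the list. If a rule $p$ is applied to $n$ independent draws from $Q$, its output law is

$$\pi(y)=n\,Q(y)\,\mathbb E[p_1\mid Y_1=y].\tag{5}$$

### B.1 Warm-up: correcting the softmax

**Lemma 1 (Leave-one-out identity).** *Let $g$ be a rule on lists of length $d$, and define*

$$s=\frac1n\Big[w+\sum_{j=1}^n(1-w_j)\,g(w_{-j})\Big].\tag{6}$$

*The coordinates of $s$ sum to one. If $\mathbb E_Qw=z$ and $\pi_g$ is the output law of $g$ on $d$ draws, then*

$$n\,Q(y)\,\mathbb E[s_1\mid Y_1=y]=w(y)Q(y)+(1-z)\,\pi_g(y).$$

*Proof.* The coordinates of $ns$ sum to $\sum_jw_j+\sum_j(1-w_j)=n$. For each of the $d$ indices $j\ne1$, the factor $1-w_j$ has mean $1-z$ and is independent of the other draws. Apply (5) to $g$. ∎

When $z=1$, selecting according to $s$ is therefore exact, provided that $s$ is nonnegative. We call (6) the *corrected softmax* when $g_i(x)=x_i/\sum_kx_k$.

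**Lemma 2.** *If $\max_iw_i\le n\min\{1,\min_iw_i\}$, the corrected softmax is nonnegative.*

*Proof.* Put $\Sigma=\sum_kw_k$ and $\alpha=\min\{1,\min_kw_k\}$. Then

$$ns_i=w_i\Big(1-\sum_{j\ne i}\frac{w_j-1}{\Sigma-w_j}\Big).$$

Each denominator is positive and at least $\Sigma-n\alpha\ge\sum_k(w_k-1)_+$. Hence the sum over $j$ is at most one. ∎

This already gives exact sampling when $n\ge\kappa$. To reach the larger region $b\le B(a)$, and to be optimal beyond it, we need RangeSample.

### B.2 The one-block guarantee

**Theorem 3.** *Let $w>0$ satisfy $\mathbb E_Qw=1$, and let $P=wQ$. Let $\pi$ be the output law of RangeSample.*

*(a) If $w$ takes values in $[a,B(a)]$ for some $a\in(0,1]$, then $\pi=P$.*

*(b) If $w$ takes values in $[a,b]$ with $0<a<1$ and $b>B(a)$, then for every $y$,*

$$\frac{1-\theta^n}{1-a\theta}\le\frac{\pi(y)}{P(y)}\le\frac{\theta^n}{a\theta}.$$

*(c) Without any bound on $w$, we have $\pi(y)\ge P(y)\big(1-\psi(w(y))^n\big)$, where $\psi(x)=\mathbb E_Q(1-w/x)_+$. Hence $D_{\rm TV}(\pi,P)\le\mathbb E_P[\psi(w)^n]$.*

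The proof is in Appendix D.

The generator used by SPECS+ need not be determined by the prefix. We therefore apply Theorem 3 conditionally on the entire history. The next-block law given the prefix is a mixture of these conditional laws, and all of them have the same $P$. Any common bounds on $\pi/P$ pass to the mixture.

### B.3 From one block to $H$ blocks

**Lemma 3 (Local-to-global comparison).** *Let $Z_1,\dots,Z_H$ be independent copies of a mean-one variable with two values $0<z_-<z_+$. For a policy $\pi\ll\pi^\star_\beta$ and $Y\sim\pi^\star_\beta$, put $X_t=\pi(Y_t\mid Y_{<t})/\pi^\star_\beta(Y_t\mid Y_{<t})$.*

*(a) If $X_t\in[z_-,z_+]$ at every prefix that $\pi$ reaches, then $D_f(\pi\|\pi^\star_\beta)\le\mathbb Ef(Z_1\cdots Z_H)$.*

*(b) The reverse inequality holds if, at every such prefix, $X_t$ takes two values, one at most $z_-$ and one at least $z_+$.*

*Proof.* A convex function lies below its chords. So among mean-one variables in an interval, the one supported on the endpoints maximizes every convex expectation.

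Let $f_k(x)=\mathbb Ef(xZ_1\cdots Z_k)$, which is convex. Let $L_t$ be the likelihood ratio of the first $t$ blocks. When $L_{t-1}>0$, we have $L_t=L_{t-1}X_t$, and $X_t$ has conditional mean one. In case (a), therefore,

$$\mathbb E[f_{H-t}(L_t)\mid Y_{<t}]\le f_{H-t+1}(L_{t-1}).$$

In case (b) this inequality is reversed. When $L_{t-1}=0$, the two sides are equal. Iterating compares $\mathbb Ef(L_H)$ with $f_H(1)$. ∎

**Proof of Theorem 2.** By Lemma 4, $\theta^n\le a\theta$ if and only if $b\le B(a)$. In that case Theorem 3(a) shows that all three quantities are zero.

Suppose now that $\theta^n>a\theta$. Let $Z_t$ equal $\theta^n/(a\theta)$ with probability $a\theta$, and $(1-\theta^n)/(1-a\theta)$ otherwise. Then $\mathbb Ef(Z_1\cdots Z_H)$ is the stated Bernoulli divergence. Theorem 3(b) and Lemma 3(a) give the upper bound for SPECS+.

For the lower bound, take two blocks, "low" and "high". At every prefix, let both models give "low" probability $\theta$. Set

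$$w(\text{low})=a,\qquad w(\text{high})=b,\qquad r(y)=\beta^{-1}\sum_t\log w(y_t).$$

Since $\theta a+(1-\theta)b=1$, the idealized PRM is $\beta^{-1}\log w(y_t)$. The instance therefore belongs to $\mathcal I_H(a,b)$, with $C_{\rm block}=1$ and $e^{\beta R}=b/a$. Under $\pi^\star_\beta$, the blocks are independent and each is low with probability $a\theta$.

After any history, all $n$ candidates are low with probability $\theta^n$. Every width-$n$ method thus appends "low" with conditional probability at least $\theta^n$. Lemma 3(b) completes the proof. ∎

**Proof of Theorem 1.** (a) Condition on the history and the generator, and put $a=\inf w$ and $b=\sup w$. By (1), $b\le\kappa a$. If $b\le B(a)$, the step is exact. This covers the case $a=1$, in which $w\equiv1$.

Otherwise $na\le B(a)<b\le\kappa a$, so $n<\kappa$. Put $x=1-\theta\in(0,1)$. From $\theta a+xb=1$ we get $1/a\le1+x(\kappa-1)$. Also $\theta^d\le e^{-xd}\le1/(1+xd)$. Theorem 3(b) gives

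$$\frac\pi P\le\frac{\theta^d}a\le\frac{1+x(\kappa-1)}{1+x(n-1)}\le\frac\kappa n.$$

Multiply over the $H$ blocks.

(b) The trapezoid rule overestimates the integral of a convex function. Applying it to $t\mapsto a^t$ with $d$ panels and with one panel gives, for $a<1$,

$$B(a)\ge(d+1)\int_0^1a^t\,dt=\frac{n(1-a)}{\log(1/a)}\ge\frac n{1+\log(1/a)}.$$

The resulting bound also holds at $a=1$.

At a given prefix, $e^{\beta r_{\rm PRM}}$ lies in some interval $[\mu,\mu e^{\beta R}]$. Its mean under the target model is one, so $\mu\le1$. For either generator the weights lie in $[a,b]$, where $a=\mu/C_-$ and $b=\mu e^{\beta R}C_+$. Since $\mu(1+\log(1/\mu))\le1$,

$$b\,(1+\log(1/a))\le e^{\beta R}C_+(1+\log C_-)\le n.$$

Thus $b\le B(a)$, and Theorem 3(a) applies.

(c) Use the instance from the proof of Theorem 2 with $b=\kappa a$. If $n/\kappa<a<1$, then $b>n\ge B(a)$, so no method is exact.

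For the second claim, choose $1-\theta=1/(n\ell)$ and $a=1/(\theta+\kappa(1-\theta))$. Then $a\theta\le\ell e^{-\ell}$ and $\omega\ge\theta^n\ge1-1/\ell$. Hence

$$D_{\rm KL}({\rm Ber}(\omega)\|{\rm Ber}(a\theta))\ge\omega\log\frac1{a\theta}-\log2\ge\Big(1-\frac1\ell\Big)(\ell-\log\ell)-\log 2\ge\ell-\log\ell-2.\qquad∎$$

## Appendix C. Robustness to misspecified PRMs

An inaccurate PRM no longer gives weights of mean one. For this setting, Cemri et al. prove the bound $\widetilde O(H\kappa^2n^{-3/2}+H\beta\varepsilon)$ for SPECS. The corrected softmax of Appendix B.1 removes the first term and makes the second quadratic.

**Theorem 4.** *In the setting of Theorem 1, suppose the available PRM is within $\varepsilon$ of the idealized one pointwise, and $n\ge\kappa e^{2\beta\varepsilon}$. Then the corrected softmax is a probability vector at every step, and the resulting policy satisfies*

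$$D_{\rm KL}(\pi\|\pi^\star_\beta)\le6H\log\cosh(\beta\varepsilon)\le H\min\{3\beta^2\varepsilon^2,\,6\beta\varepsilon\}.$$

*Proof.* By the chain rule and the convexity of KL divergence, it suffices to treat one step conditionally on the history. Put $\delta=\beta\varepsilon$. The observed weights are $\tilde w=we^\zeta$ with $|\zeta|\le\delta$. Let $z=\mathbb E_Q\tilde w\in[e^{-\delta},e^\delta]$ and $\tilde P=\tilde wQ/z$. With $a=\inf w\le1$,

$$\sup\tilde w\le\kappa ae^\delta\le nae^{-\delta}\le n\min\{1,\inf\tilde w\}.$$

Lemmas 1 and 2 show that the rule is valid and has output law $\pi=z\tilde P+(1-z)\pi_g$.

By (5), $\pi_g(y)/\tilde P(y)=zd\,\mathbb E[1/(\tilde w(y)+U)]$, where $U$ is a sum of $d-1$ independent observed weights. As $y$ varies, this changes by a factor of at most $(n+d-1)/d=2$. A mean-one variable in $[x,2x]$ has variance at most $(2x-1)(1-x)\le1/8$. Therefore

$$\chi^2(\pi\|\tilde P)\le\frac{(e^\delta-1)^2}8\le\sinh^2\delta.$$

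The same variance inequality, applied to $e^\zeta$ under $P$, gives

$$\chi^2(\tilde P\|P)\le\frac{(e^\delta-z)(z-e^{-\delta})}{z^2}\le\sinh^2\delta.$$

Finally, the Donsker–Varadhan inequality gives $\mathbb E_\pi\log(\tilde P/P)\le D_{\rm KL}(\pi\|\tilde P)+\log\mathbb E_{\tilde P}[\tilde P/P]$. Using $D_{\rm KL}\le\log(1+\chi^2)$, we conclude that

$$D_{\rm KL}(\pi\|P)\le2D_{\rm KL}(\pi\|\tilde P)+\log\big(1+\chi^2(\tilde P\|P)\big)\le3\log\cosh^2\delta.\qquad∎$$

## Appendix D. Analysis of RangeSample: Proof of Theorem 3

We compare $p$ with the vector $s$ of (6), taking $g$ to be the fitted partial scan $h$. That vector is unbiased but may have negative entries. We show that $p$ is nonnegative, and that it is obtained from $s$ by moving a controlled amount of mass away from the heaviest candidate.

### D.1 Identities for a fixed range

For $0<a\le1<b$ write

$$v(x)=\frac{b-x}{b-a},\qquad v_i=v(w_i),\qquad \xi=c\,\theta^d.$$

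Thus $v_i$ is the probability that $i$ is unmarked, and $\theta=v(1)$.

**Lemma 4 (The parameters).** *We have*

$$\xi=1-\frac1{b-a}\sum_{k=0}^{d-1}\theta^k,\qquad(1-a)\,\xi=\theta^d-a.\tag{7}$$

*The quantity $\xi$ is decreasing in $a$. For $x\ge a$, the quantity $v(x)$ is nondecreasing in $b$. The quantity $c$ is strictly increasing in $b$. At $b=B(a)$ we have $c=0$ and $\theta=a^{1/d}$. In particular, for $a<1$, $\theta^d>a$ if and only if $b>B(a)$.*

*Proof.* Let $\lambda=(b-a)^{-1}\sum_{k=0}^{d-1}\theta^k$. By (2), $\xi=\theta^d-a\lambda$. Since $1-\theta=(1-a)/(b-a)$, we also have $1-\theta^d=(1-a)\lambda$. These two equations give (7).

Both $\theta$ and $1/(b-a)$ increase with $a$, so $\xi$ decreases. The formula $v(x)=1-(x-a)/(b-a)$ gives the monotonicity of $v$ and $\theta$ in $b$. That of $c$ then follows from (2).

At $b=B(a)$ we have $b-a=\sum_{k=0}^{d-1}a^{k/d}$ and $b-1=a^{1/d}(b-a)$. Hence $\theta=a^{1/d}$ and $\lambda=1$, so $c=0$. ∎

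**Lemma 5 (Two identities).** *Let $(a,b)$ be admissible, with all weights in $[a,b]$. For a list of length $n$,*

$$w_i+\sum_{j\ne i}(1-w_j)\,h_i^{a,b}(w_{-j})=n\,q_i^{a,b}(w)+\frac{c\theta}d\sum_{j\ne i}(w_i-w_j)\prod_{k\ne i,j}v_k.\tag{8}$$

*For a list of length $d$, put $\Pi=\prod_kv_k$ and $\Pi_i=\prod_{k\ne i}v_k$. Then*

$$\partial_b\,h_i^{a,b}=c\,\Big(\frac1d\,\partial_b\Pi-\Pi_i\,\partial_bv_i\Big).\tag{9}$$

*Proof.* Fix $w_i=x$. Each side of each identity is affine in every other weight and symmetric in those weights. It is therefore a linear combination of their elementary symmetric polynomials. These polynomials remain linearly independent when all the other weights equal a common value $z$. So it suffices to check that case. Write $v=v(z)$ and

$$\Lambda_N=\frac1{b-a}\sum_{k=0}^{N-2}v^k.$$

On a list of length $N$, conditioning on whether $i$ is marked gives

$$Nq_i^{a,b}=(1-v(x))\sum_{k=0}^{N-1}v^k+v(x)\,v^{N-1}=1+(x-z)\Lambda_N.\tag{10}$$

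Given $K$, the partial scan is a full scan of a uniformly random subset of size $K$. Hence

$$d\,h_i^{a,b}=1+(x-z)\eta,\qquad\eta=\mathbb E\Lambda_K.\tag{11}$$

For $0\le k\le d$ let $T_k=1-\frac a{b-a}\sum_{l=1}^k\theta^{-l}$. Then $T_k=\Pr(K>k)$ for $k<d$, and $T_d=c$. Direct substitution gives $T_k-\theta T_{k+1}=1/(b-a)$ for $k<d$. Since $1-z=(b-a)(v-\theta)$, we obtain a polynomial identity in $z$:

$$1+(1-z)\eta=1+(v-\theta)\sum_{k=0}^{d-2}T_{k+1}v^k=\Lambda_n+c\theta v^{d-1}.\tag{12}$$

By (11), the left side of (8) equals $1+(x-z)(1+(1-z)\eta)$. By (10) and (12), this is $nq_i^{a,b}+c\theta(x-z)v^{d-1}$, which is the right side of (8).

For (9), both sides vanish if $d=1$, so let $d\ge2$. Write the right side of (12) as $\Lambda_d+\sigma v^{d-1}$, where $\sigma=c\theta+1/(b-a)$. We have $(z-a)\Lambda_d=1-v^{d-1}$ and $\partial_bv=(z-a)/(b-a)^2$. Differentiating (12) gives

$$(1-z)\,\partial_b\eta=v^{d-2}\Big[v\,\partial_b\sigma-\frac{d-1}{(b-a)^2}\big(1-\sigma(z-a)\big)\Big].$$

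The bracket is affine in $z$. It vanishes at $z=1$, because the left side does and $v(1)=\theta\neq0$. At $z=b$ it equals $(d-1)c(b-1)/(b-a)^2$. It follows that

$$\partial_b\eta=-\frac{c\,(d-1)\,v^{d-2}}{(b-a)^2}.$$

On the other hand, differentiating $\Pi=v(x)v^{d-1}$ gives

$$\partial_b\Pi-d\,\Pi_i\,\partial_bv_i=-(x-z)\frac{(d-1)\,v^{d-2}}{(b-a)^2}.$$

Together with (11), these two formulas prove (9). ∎

The same argument shows how to compute the scans on a general list. Expand (10) or (11) in powers of $v$, and replace $v^k$ by the $k$-th elementary symmetric mean of the other $v_j$. This costs $O(n^2)$ operations per coordinate.

### D.2 The selection probabilities are nonnegative

**Lemma 6.** *For every list of positive weights, the vector $p$ in (4) is a probability vector.*

*Proof.* Its coordinates sum to one. If $\hat a=1$, there is no correction. So assume $w_m=\hat a<1$, in which case the full scan never marks $m$. The fitted range of $w_{-m}$ is a pair $(a_1,b_1)$ with $a_1\ge\hat a$ and $b_1=\max\{B(a_1),\hat b\}$.

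We first show that the law (3) decreases stochastically along the admissible path $\alpha\mapsto(\alpha,\max\{B(\alpha),\hat b\})$, for $\hat a\le\alpha\le a_1$. The path has at most two pieces.

- On the first piece, the second coordinate is $\hat b$. For $k<d$ we have $\Pr(K=k)=\alpha(\hat b-\alpha)^{k-1}/(\hat b-1)^k$. This is nondecreasing in $\alpha$, because $\hat b\ge B(\alpha)\ge k\alpha$.
- On the second piece, the second coordinate is $B(\alpha)$. By Lemma 4, $\Pr(K=k)\propto\alpha^{-k/d}$ for all $k\le d$. These laws decrease in likelihood-ratio order as $\alpha$ grows.

The marking probabilities under $(a_1,b_1)$ are also no larger than those under $(\hat a,\hat b)$. We can therefore couple the scans $h^{\hat a,\hat b}(w_{-m})$ and $h(w_{-m})$ as follows. They use the same ordering, the second has no larger $K$, and the second marks a subset of the set $\mathcal M$ marked by the first.

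If the first scan returns an unmarked index, then neither scan finds a mark, and both return that same index. Given $\mathcal M$, the first scan returns each marked index with the same probability, which is at most $1/|\mathcal M|$. Hence, for $i\ne m$,

$$h_i^{\hat a,\hat b}(w_{-m})-h_i(w_{-m})\le\mathbb E\big[\,|\mathcal M|^{-1};\ i\in\mathcal M\,\big]\le q_i^{\hat a,\hat b}(w).$$

The last inequality holds because $m$ is never marked. Thus $p_i\ge(1-\frac1n)\,q_i^{\hat a,\hat b}(w)\ge0$. Finally, $p_m=q_m^{\hat a,\hat b}(w)\ge0$. ∎

### D.3 Comparison with the unbiased vector

Let $s$ be given by (6) with $g=h$, and let $M\ne m$ be an index of maximum weight. For a set $J$ of $d-1$ or $d$ indices, define

$$G_J(a,b)=c\,\theta^{d-|J|}\prod_{k\in J}v_k=\xi\prod_{k\in J}\frac{b-w_k}{b-1}.\tag{13}$$

Consider admissible ranges that contain the weights. By Lemma 4, the first expression shows that $G_J$ is nonnegative and nondecreasing in $b$. The second shows that it is nonincreasing in $a$.

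**Lemma 7.** *If $w_M\le B(\hat a)$, then $p=s$. Otherwise,*

$$n(s_M-p_M)=(w_M-1)\,G_{[n]\setminus\{M\}}(\hat a,\hat b),\tag{14}$$

*and for every $i\ne M$,*

$$0\le n(p_i-s_i)\le\frac{w_i}{d\,\hat a}\,(w_M-\hat a)\,G_{[n]\setminus\{i,M\}}(\hat a,\hat b).\tag{15}$$

*Proof.* Compare $ns$ with the left side of (8) at $(\hat a,\hat b)$. They differ only through deletions that change the fitted range.

- Deleting $j\notin\{m,M\}$ changes nothing.
- Deleting $m$ changes the range only if $w_m=\hat a<1$. The resulting difference is exactly $n$ times the correction in (4).
- Deleting $M$ gives a range $(\hat a,b')$ with $B(\hat a)\le b'\le\hat b$.

Let $\Delta_i$ be the last term of (8) at $(\hat a,\hat b)$. We obtain

$$n(s-p)=\Delta+(w_M-1)\big[h^{\hat a,\hat b}(w_{-M})-h^{\hat a,b'}(w_{-M})\big].\tag{16}$$

If $w_M\le B(\hat a)$, then $\hat b=b'=B(\hat a)$ and $c=0$, so both terms vanish.

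Otherwise $\hat b=w_M$. At this range, $v_M=0$ and $\theta(w_M-w_j)=(\hat b-1)v_j$. Form $\Pi$ and $\Pi_i$ from the list $w_{-M}$, and regard them, $c$ and $v_i$ as functions of $b$, with $a=\hat a$ fixed. Then

$$\Delta_M=(\hat b-1)\,c(\hat b)\,\Pi(\hat b),\qquad\Delta_i=-\Delta_M/d\quad(i\ne M).$$

Coordinate $M$ of (16) is now (14). For $i\ne M$, integrating (9) gives

$$\frac{n(p_i-s_i)}{\hat b-1}=\frac1d\Big(c(\hat b)\Pi(\hat b)-\int_{b'}^{\hat b}c\,\partial_b\Pi\,{\rm d}b\Big)+\int_{b'}^{\hat b}c\,\Pi_i\,\partial_bv_i\,{\rm d}b.$$

The functions $c,\Pi,\Pi_i,v_i$ are nonnegative and nondecreasing on $[b',\hat b]$, and $\Pi\le\Pi_i$. So the expression in parentheses lies between $0$ and $c(\hat b)\Pi_i(\hat b)$. The last integral lies between $0$ and $c(\hat b)\Pi_i(\hat b)(1-v_i(b'))$. Since $b'\ge B(\hat a)\ge n\hat a$,

$$\frac1d+1-v_i(b')=\frac1d+\frac{w_i-\hat a}{b'-\hat a}\le\frac{w_i}{d\,\hat a}.$$

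Writing $\hat b-1=\theta\,(w_M-\hat a)$ gives (15). ∎

### D.4 Proof of Theorem 3

By Lemma 6, RangeSample is a rule. Equation (5) and Lemma 1 with $z=1$ give

$$\frac{\pi(y)}{P(y)}=1+\frac{\mathbb E[n(p_1-s_1)\mid Y_1=y]}{w(y)}.\tag{17}$$

(a) We have $\hat a\ge a$, so $w_M\le B(a)\le B(\hat a)$. By Lemma 7, $p=s$ on every sample.

(b) Whenever $p\ne s$, we have $a\le\hat a$ and $\hat b=w_M\le b$. The monotonicity of (13) then gives $G_J(\hat a,\hat b)\le G_J(a,\hat b)\le G_J(a,b)$. By Lemma 7, on every sample,

$$-(w_1-1)_+\,G_{[n]\setminus\{1\}}(a,b)\ \le\ n(p_1-s_1)\ \le\ \frac{w_1}{d\,a}\sum_{j\ne1}(w_j-a)\,G_{[n]\setminus\{1,j\}}(a,b).$$

The factors $(b-w_k)/(b-1)$ in (13) are independent and have mean one, and $\mathbb E(w_j-a)=1-a$. Take conditional expectations, and use $(x-1)_+/x\le(b-1)/b$ for $x\le b$. With $\xi$ evaluated at $(a,b)$, equation (17) gives

$$1-\xi\,\frac{b-1}b\le\frac{\pi(y)}{P(y)}\le1+\xi\,\frac{1-a}a.$$

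By (7), the upper bound equals $\theta^d/a=\theta^n/(a\theta)$. For the lower bound, use (7) together with $1-a\theta=b(1-\theta)$:

$$\frac{1-\theta^n}{1-a\theta}=1-\frac{\theta(1-a)\,\xi}{b(1-\theta)}=1-\xi\,\frac{b-1}b.$$

(c) Since $G_J$ is nonincreasing in $a$, we may bound the right side of (14) by its limit as $a\downarrow0$ with $b=w_M$ fixed. In this limit $c\to1$ and $v_k\to1-w_k/w_M$. Together with the lower bound in (15), this shows that on every sample

$$n(s_1-p_1)\le(w_1-1)_+\prod_{k\ne1}(1-w_k/w_1)_+.$$

Put $x=w(y)$. By (17) and independence, $\pi(y)/P(y)\ge1-(1-1/x)_+\,\psi(x)^d$. Jensen's inequality gives $(1-1/x)_+\le\psi(x)$, which proves the pointwise bound. Summing $(P-\pi)_+$ gives the total variation bound. ∎
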